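# Accelerated Stochastic Proximal Gradient with Minibatches: Optimal Complexity for Sampled Nonsmooth Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly convex composite problems whose smooth and nonsmooth parts are both accessed through samples. For minibatch size $N$, Pătrașcu, Păduraru and Irofti showed that the stochastic proximal gradient method reaches expected squared distance $\epsilon$ in $\mathcal O(\kappa\log\frac1\epsilon+\frac1{N\epsilon})$ iterations, where $\kappa$ is the condition number. We give an accelerated method that lowers the first term to $(\sqrt\kappa+\kappa/N)\log\frac1\epsilon$. Its constant in the second term is arbitrarily close to the exact minimax constant. The nonsmooth components may be non-Lipschitz or extended-valued, since their subgradients enter only through the variance at the solution. The method needs one single-sample proximal step per sample and no inner solver. Lower bounds match every term. We also determine the complexity when the proximal steps of a minibatch must run in parallel.

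## 1 Introduction

In many learning models the regularizer, like the loss, is an average of many simple terms. Overlapping group lasso, graph trend filtering and problems with many constraints are of this kind. They lead to

$$
\min_{w\in\mathbb R^n}\;F(w):=f(w)+h(w),\qquad f(w)=\mathbb E[f(w;\xi)],\quad h(w)=\mathbb E[h(w;\xi)],\tag{1}
$$

where $f$ is $\sigma$-strongly convex with $L$-Lipschitz gradient and each $h(\cdot;\xi)$ is convex. The proximal map of a single component $h(\cdot;\xi)$ is usually explicit, while that of $h$ is out of reach.

Pătrașcu, Păduraru and Irofti [1] analyzed the method SPG-M, which follows a minibatch gradient step with an inexact minibatch proximal step. Let $L_f\ge L$ be the smoothness constant of the sampled losses, $r_0$ the initial distance to the solution $w^*$, and $\Sigma^2$ the variance of the sampled subgradient of $F$ at $w^*$. With their best stepsize policy, their main theorem [1, Theorem 4] gives $\mathbb E\|w^T-w^*\|^2\le\epsilon$ for

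$$
T=\mathcal O\Big(\frac{L_f}{\sigma}\log\frac{2r_0^2}{\epsilon}+\frac{C}{N\epsilon}\Big),\tag{2}
$$

where $C$ depends on $\Sigma$, $\sigma$, $L_f$ and the stepsize. The first term does not decrease with $N$, and each iteration calls an inner solver.

**Contributions.** $(i)$ For every $\eta\in(0,\frac1{10}]$ we replace (2) by

$$
T=\mathcal O\Big(\Big(\frac1\eta\sqrt{\frac L\sigma}+\frac{L_f}{\eta^2\sigma N}\Big)\log\frac{3r_0^2}{\epsilon}\Big)+\frac{1}{1-5\eta}\cdot\frac{\Sigma^2}{\sigma^2N\epsilon},\tag{3}
$$

with an absolute constant in $\mathcal O(\cdot)$ (Theorem 4). Inexact proximal steps are also covered.

$(ii)$ The same bound holds when the minibatch proximal step is replaced by one pass of single-sample steps. This removes the inner solver from the total complexity.

$(iii)$ If the single-sample steps must run in parallel, the price is an additive term of order $\epsilon^{-1/2}$ (Theorem 5).

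$(iv)$ Both bounds are optimal up to absolute constants, and the factor $\frac1{1-5\eta}$ cannot be replaced by a number below $1$ (Theorem 6).

### 1.1 Previous work

Methods that sample the proximal operator have mostly been studied without acceleration. Rates of order $1/k$ under strong convexity or quadratic growth appear in [2, 3]. Asi and Duchi [4] analyze the stochastic proximal point method using a second moment at the solution only. Last-iterate rates without strong convexity were recently obtained in [5]. For finite sums, storing a dual variable per component gives an $\mathcal O(1/k^2)$ rate [6], but this does not extend to general expectations.

Accelerated stochastic approximation [7, 8] attains the factor $\sqrt{L/\sigma}$. It treats a sampled nonsmooth term through subgradients, and needs bounds on their variation and variance over the whole domain. The same is true of gradient sliding [9]. Such bounds are infinite for sampled constraints, and can be large even when $\Sigma=0$. The accelerated model-based rates of [10] also assume uniformly bounded variance.

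The closest results are those of Woodworth and Srebro [11] and of Ilandarideva, Juditsky, Lan and Li [12]. The latter obtain the order of (3), by restarts, for smooth objectives over a fixed set with a computable projection. Novoselov et al. [13] study smooth interpolating losses under intermittent communication. These works do not cover a sampled nonsmooth term. For $h=0$ and uniformly bounded variance, Bai and Zhou [14] give exact constants for SGD with short steps and shorten its initial phase by silver stepsizes, which do not reach $\sqrt{L/\sigma}$.

To our knowledge, (3) is the first accelerated bound for (1) that controls the sampled nonsmooth components only at the solution. Even for $h=0$ and general smooth $f$, we know of no earlier bound that combines the accelerated initial phase with the sharp statistical constant.

Several ingredients are borrowed:

- The averaging scheme is Nesterov's, in the form used in [7].
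- The inner pass with a fixed gradient point and a quadratic anchor comes from sliding [9].
- Measuring progress by a Bregman divergence of $f$, so that only monotonicity of the other term matters, is known in deterministic splitting; see [15].
- Constant-then-decreasing stepsizes appear in [1, 16].

Sections 3.1 and 3.2 credit the further tools used there.

### 1.2 Preliminaries and notations

Norms are Euclidean, $(a)_+=\max\{a,0\}$, $\operatorname{Var}[X]=\mathbb E\|X-\mathbb EX\|^2$ and $\kappa=L/\sigma$. All integrands are jointly measurable. For a tuple $I$ of samples, an argument $I$ in place of $\xi$ denotes the average over $I$. We write

$$
\operatorname{prox}_{h,\gamma}(p;I)=\arg\min_u\;h(u;I)+\tfrac1{2\gamma}\|u-p\|^2,\qquad D_f(w)=f(w)-f(w^*)-\langle\nabla f(w^*),w-w^*\rangle .
$$

**Assumption 1.**

$(i)$ Each $f(\cdot;\xi)$ is differentiable and $\mathbb E[\nabla f(w;\xi)]=\nabla f(w)$. The function $f$ is $\sigma$-strongly convex, $\sigma>0$, and $\nabla f$ is $L$-Lipschitz.

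$(ii)$ Each $h(\cdot;\xi):\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed and convex. There are a point $w^*$ with $h(w^*;\cdot)$ integrable and a measurable selection $g^*(\xi)\in\partial h(w^*;\xi)$ such that $\nabla f(w^*)+\mathbb E[g^*(\xi)]=0$.

$(iii)$ There are $\Sigma,\mathcal L\ge0$ such that, for all $w$,

$$
\operatorname{Var}[\nabla f(w;\xi)+g^*(\xi)]^{1/2}\le\Sigma+\sqrt{2\mathcal L D_f(w)} .
$$

By $(i)$ and $(ii)$, $w^*$ is the unique solution of (1).

We speak of the *standard setting* when $(i)$ and $(ii)$ hold, each $f(\cdot;\xi)$ is convex with $L_f$-Lipschitz gradient, and $\mathbb E\|\nabla f(w^*;\xi)+g^*(\xi)\|^2\le\Sigma^2$. In this case $\mathbb E\|\nabla f(w;\xi)-\nabla f(w^*;\xi)\|^2\le2L_fD_f(w)$, so Minkowski's inequality gives $(iii)$ with $\mathcal L=L_f$.

We compare (2) and (3) in the standard setting. Convexity of the samples is not listed in [1, Assumption 1], but the proof there uses convexity of the sampled objectives. If the $f(\cdot;\xi)$ are $L_f$-smooth but nonconvex, $(iii)$ still holds with $\mathcal L=L_f^2/\sigma$.

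## 2 Accelerated Stochastic Proximal Gradient with Minibatches

Each minibatch is split into $M$ blocks of size $b$, so $N=Mb$. Fix $\eta\in(0,\frac1{10}]$ and integers $T_1\ge\tau\ge\tau_0$, where

$$
\tau_0=\Big\lceil\max\Big\{\frac{4\sqrt\kappa}{\eta},\ \frac{4\mathcal L}{\eta^2\sigma N}\Big\}\Big\rceil\ge40 .\tag{4}
$$

Define

$$
t_k=\min\{k+8,\tau\}+(k-T_1)_+,\qquad \ell_k=\tau+(k-T_1)_+,
$$

$$
\mu_k=\frac{t_k}{\sigma\ell_k^2},\qquad\theta_k=\frac8{t_k},\qquad\beta_k=2L\theta_k .
$$

The stepsize $\mu_k$ grows linearly to $1/(\sigma\tau)$, stays there until iteration $T_1$, and then decreases as $1/(\sigma\ell_k)$. With $\bar\sigma=2(1-\eta)\sigma$, the block parameters are

$$
q_k=(1+\bar\sigma\mu_k)^{1/M},\qquad\lambda_k=\frac{q_k-1}{\bar\sigma},\qquad\gamma_k=\Big(\frac1{\lambda_k}+\sigma+\beta_k\Big)^{-1}.
$$

Summing a geometric series and using $q_k\ge1$ gives

$$
\sum_{j=1}^M\lambda_kq_k^{j-1}=\mu_k,\qquad\lambda_k\le\frac{\mu_k}M .\tag{5}
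$$

**Accelerated Stochastic Proximal Gradient with Minibatches (ASPG-M).** Set $x^0=z^0=w^0$. At iteration $k=0,1,\dots$:

1. Set $y^k=(1-\theta_k)x^k+\theta_kz^k$. Draw $N$ fresh i.i.d. samples, arranged in blocks $I_1,\dots,I_M$.
2. Set $u_0=w^k$ and, for $j=1,\dots,M$,
$$
p_j=\gamma_k\Big(\frac{u_{j-1}}{\lambda_k}+\sigma y^k+\beta_kz^k-\nabla f(y^k;I_j)\Big),\qquad u_j\approx\operatorname{prox}_{h,\gamma_k}(p_j;I_j).
$$
3. Update
$$
w^{k+1}=u_M,\qquad z^{k+1}=\frac{\lambda_k}{\mu_k}\sum_{j=1}^Mq_k^{j-1}u_j,\qquad x^{k+1}=(1-\theta_k)x^k+\theta_kz^{k+1}.
$$

Here $\approx$ allows an error of norm at most $\delta_k/M$, for a deterministic $\delta_k\ge0$. The errors may depend on the current and earlier minibatches. The starting point may be random, provided it is independent of the samples and $\mathbb E\|w^0-w^*\|^2\le r_0^2$.

### 2.1 Complexity per iteration

All $N$ gradients are evaluated at $y^k$, so they can be computed in parallel.

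For $b=N$ we have $w^k=z^k$. An iteration then uses the same operations as SPG-M: one minibatch gradient and one minibatch proximal step of accuracy $\delta_k$.

For $b=1$, an iteration uses $N$ consecutive single-sample proximal steps. When gradients and proximal maps have $\mathcal O(n)$ closed forms, it costs $\mathcal O(Nn)$ operations and $\delta_k=0$.

The guarantees below do not depend on $b$.

## 3 Iteration complexity in expectation

For real $A,B$ and $\omega\in(0,1)$ we will use

$$
(A+B)^2\le\frac{A^2}{1-\omega}+\frac{B^2}{\omega}.\tag{6}
$$

Define

$$
D(w)=D_f(w)-\tfrac\sigma2\|w-w^*\|^2,\qquad G(w)=2D(w)+\eta\sigma\|w-w^*\|^2 .
$$

Both functions are convex, nonnegative and zero at $w^*$. Their gradients are $L$-Lipschitz and $2L$-Lipschitz, respectively. Moreover,

$$
G\ge2\eta D_f,\qquad \sqrt{G(w+d)}\le\sqrt{G(w)}+\sqrt L\,\|d\| .\tag{7}
$$

The first inequality follows from $D\ge0$. For the second, nonnegativity and smoothness give $\|\nabla G\|^2\le4LG$, and hence $G(w+d)\le G(w)+2\sqrt{LG(w)}\|d\|+L\|d\|^2$.

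Our Lyapunov function contains no value of $h$:

$$
\Phi_k=\|w^k-w^*\|^2+a_k\|z^k-w^*\|^2+c_kG(x^k),
$$

$$
a_k=\mu_k\beta_k=\frac{16\kappa}{\ell_k^2}\le\eta^2,\qquad c_k=\mu_k\Big(\frac1{\theta_k}-1\Big)=\frac{t_k(t_k-8)}{8\sigma\ell_k^2}.
$$

**Theorem 2.** *Under Assumption 1, the iterates of ASPG-M satisfy, for all $k\ge0$,*

$$
\big(1+(2-3\eta)\sigma\mu_k\big)\,\mathbb E[\Phi_{k+1}]\le\mathbb E[\Phi_k]+\frac{\mu_k^2\Sigma^2}{(1-\eta)N}+\frac{3\delta_k^2}{\eta\sigma\mu_k}.
$$

*Proof.* The method commutes with translations, so assume $w^*=0$. Condition on the history before iteration $k$ and drop the index $k$. In Steps 1–4 the proximal maps of this iteration are exact, and $w^+,z^+,x^+$ denote the resulting points.

**Step 1: one block.** Let

$$
\nu_j=\nabla f(y;I_j)+g^*(I_j)-\nabla f(y)+\nabla f(0).
$$

This vector is centered and independent of $u_{j-1}$. By Assumption 1$(iii)$, (6) and (7),

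$$
\mathbb E\|\nu_j\|^2\le\frac Vb,\qquad V:=\frac{\Sigma^2}{1-\eta}+\frac{\mathcal L}{\eta^2}G(y).\tag{8}
$$

The proximal step gives $g_j:=(p_j-u_j)/\gamma\in\partial h(u_j;I_j)$. Since $\nabla D(y)=\nabla f(y)-\nabla f(0)-\sigma y$, the definitions of $p_j$ and $\gamma$ yield

$$
\frac{u_{j-1}-u_j}{\lambda}=\big(g_j-g^*(I_j)\big)+\nu_j+\nabla D(y)+\sigma u_j+\beta(u_j-z).\tag{9}
$$

As $g^*(I_j)\in\partial h(0;I_j)$, monotonicity gives $\langle g_j-g^*(I_j),u_j\rangle\ge0$. Pairing (9) with $u_j$ therefore shows that

$$
\|u_j\|/\gamma\le\|u_{j-1}\|/\lambda+\beta\|z\|+\|\nabla D(y)\|+\|\nu_j\|,
$$

so every $u_j$ is square integrable.

Now pair (9) with $2\lambda u_j$ and use

$$
\begin{aligned}
2\langle u_{j-1}-u_j,u_j\rangle&=\|u_{j-1}\|^2-\|u_j\|^2-\|u_j-u_{j-1}\|^2,\\
2\langle u_j-z,u_j\rangle&=\|u_j\|^2+\|u_j-z\|^2-\|z\|^2,\\
-2\lambda\langle\nu_j,u_j\rangle&\le-2\lambda\langle\nu_j,u_{j-1}\rangle+\lambda^2\|\nu_j\|^2+\|u_j-u_{j-1}\|^2 .
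\end{aligned}
$$

Taking expectations and noting that $1+2\sigma\lambda=q+2\eta\sigma\lambda$, we obtain

$$
q\,\mathbb E\|u_j\|^2+\lambda\,\mathbb E[Q(u_j)]\le\mathbb E\|u_{j-1}\|^2+\frac{\lambda^2V}{b},\tag{10}
$$

where $Q$ is the convex quadratic

$$
Q(u)=2\langle\nabla D(y),u\rangle+(2\eta\sigma+\beta)\|u\|^2+\beta\|u-z\|^2-\beta\|z\|^2 .
$$

**Step 2: the whole minibatch.** Multiply (10) by $q^{j-1}$ and sum over $j$. The squared norms telescope. By (5) and convexity, $\sum_j\lambda q^{j-1}Q(u_j)\ge\mu Q(z^+)$. The noise terms add up to $\mu\lambda V/b\le\mu^2V/N$.

Since $\mu\le1/(\sigma\tau)$, (4) gives $\mu\mathcal L/(\eta^2N)\le\frac14$. Hence

$$
\mathbb E\big[(1+\bar\sigma\mu)\|w^+\|^2+\mu Q(z^+)\big]\le\|w\|^2+\frac{\mu^2\Sigma^2}{(1-\eta)N}+\frac\mu4G(y).\tag{11}
$$

**Step 3: momentum.** We have $x^+-y=\theta(z^+-z)$ and $0<\theta\le1$. By smoothness and convexity of $D$,

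$$
\begin{aligned}
D(x^+)&\le(1-\theta)\big[D(y)+\langle\nabla D(y),x-y\rangle\big]+\theta\big[D(y)+\langle\nabla D(y),z^+-y\rangle\big]+\tfrac{L\theta^2}2\|z^+-z\|^2\\
&\le(1-\theta)D(x)+\theta\langle\nabla D(y),z^+\rangle+\tfrac{L\theta^2}2\|z^+-z\|^2 .
\end{aligned}
$$

The last line uses $D(y)-\langle\nabla D(y),y\rangle\le D(0)=0$. Together with $\|x^+\|^2\le(1-\theta)\|x\|^2+\theta\|z^+\|^2$ and $\beta=2L\theta$, this gives

$$
Q(z^+)\ge\frac1\theta G(x^+)-\Big(\frac1\theta-1\Big)G(x)+(\beta+\eta\sigma)\|z^+\|^2-\beta\|z\|^2+L\theta\|z^+-z\|^2 .\tag{12}
$$

The last term lets us move the state-dependent noise from $y$ to $x^+$. Indeed, by (7), for every outcome of the minibatch,

$$
\tfrac14G(y)\le\tfrac12G(x^+)+\tfrac12L\theta^2\|z^+-z\|^2\le\tfrac12G(x^+)+L\theta\|z^+-z\|^2 .
$$

Inserting this bound and (12) into (11), we get

$$
\mathbb E\Big[(1+\bar\sigma\mu)\|w^+\|^2+(a_k+\eta\sigma\mu)\|z^+\|^2+\mu\Big(\frac1\theta-\frac12\Big)G(x^+)\Big]\le\Phi_k+\frac{\mu^2\Sigma^2}{(1-\eta)N}.\tag{13}
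$$

**Step 4: the coefficients.** Since $a_{k+1}\le a_k\le\eta^2$,

$$
(1+\bar\sigma\mu)a_{k+1}\le a_k+2\eta^2\sigma\mu\le a_k+\eta\sigma\mu .
$$

Next, with $t=t_k$, we have $\sigma\mu\le1/t$, $8\le t_{k+1}\le t+1$ and $\ell_{k+1}\ge\ell_k$. Using $(t+1)(t-7)\le t(t-6)$,

$$
(1+\bar\sigma\mu)c_{k+1}\le\Big(1+\frac2t\Big)\frac{t(t-6)}{8\sigma\ell_k^2}\le\frac{t(t-4)}{8\sigma\ell_k^2}=\mu\Big(\frac1\theta-\frac12\Big).\tag{14}
$$

Let $\Phi^+=\|w^+\|^2+a_{k+1}\|z^+\|^2+c_{k+1}G(x^+)$. Then (13) implies

$$
(1+\bar\sigma\mu)\,\mathbb E[\Phi^+]\le\Phi_k+\frac{\mu^2\Sigma^2}{(1-\eta)N}.\tag{15}
$$

**Step 5: inexact steps.** The exact map $u_{j-1}\mapsto u_j$ is Lipschitz with constant $\gamma/\lambda\le1$. On the same samples, the $j$-th points of the inexact and exact passes therefore differ by at most $j\delta/M$. Thus

$$
\|w^{k+1}-w^+\|\le\delta,\qquad\|z^{k+1}-z^+\|\le\delta,\qquad\|x^{k+1}-x^+\|\le\theta\delta .
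$$

By (14), $c_{k+1}L\theta^2\le\mu L\theta=a_k/2$. The triangle inequality in $\mathbb R^3$ and (7) now give

$$
\sqrt{\Phi_{k+1}}\le\sqrt{\Phi^+}+\delta\sqrt{1+\tfrac32\eta^2}\le\sqrt{\Phi^+}+\sqrt2\,\delta .
$$

Apply (6) with $\omega=\eta\sigma\mu/(1+\bar\sigma\mu)$ and multiply by $(1-\omega)(1+\bar\sigma\mu)=1+(2-3\eta)\sigma\mu$. This gives

$$
\big(1+(2-3\eta)\sigma\mu\big)\Phi_{k+1}\le(1+\bar\sigma\mu)\Phi^++\frac{2(1+\bar\sigma\mu)^2\delta^2}{\eta\sigma\mu}.
$$

Since $\bar\sigma\mu\le2/\tau\le1/20$, we have $2(1+\bar\sigma\mu)^2\le3$. The theorem follows from (15) on taking total expectations. ∎

**Remark 3.** The proof uses $h$ only through monotonicity between $u_j$ and $w^*$. In particular, $h$ is never evaluated at the averaged points, where it may be infinite. The sharp statistical constant comes from two features of the recurrence: the contraction coefficient is close to $2\sigma\mu_k$, and the noise coefficient is close to $\mu_k^2/N$.

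**Theorem 4.** *Let Assumption 1 hold, and let $\delta_k^2\le\eta\sigma\mu_k^3\Delta^2/(3N)$ for some $\Delta\ge0$. Put*

$$
v=\frac{\Sigma^2+\Delta^2}{(1-5\eta)\sigma^2N}.
$$

*Then, for every block size and every $T\ge T_1$,*

$$
\mathbb E\|w^T-w^*\|^2\le\mathbb E[\Phi_T]\le\frac{3\tau e^{-T_1/\tau}r_0^2+v}{\tau+T-T_1}.\tag{16}
$$

*In particular, for $0<\epsilon\le r_0^2$:*

**[Constant stepsize]** *With $\tau=\max\{\tau_0,\lceil2v/\epsilon\rceil\}$, the bound (16) is at most $\epsilon$ at $T=T_1=\lceil\tau\log(6r_0^2/\epsilon)\rceil$.*

**[Mixed stepsize]** *With $\tau=\tau_0$, the bound (16) is at most $\epsilon$ at*

$$
T=\underbrace{\Big\lceil\tau_0\log\frac{3r_0^2}\epsilon\Big\rceil}_{T_1}+\Big\lceil\frac{\Sigma^2+\Delta^2}{(1-5\eta)\,\sigma^2N\epsilon}\Big\rceil .\tag{17}
$$

**[Fixed budget]** *Given $T\ge\tau_0/\eta$, the choice $\tau=\tau_0$, $T_1=\lceil\eta T\rceil$ uses neither $r_0$ nor $\Sigma$, and gives*

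$$
\mathbb E\|w^T-w^*\|^2\le3e^{-\eta T/\tau_0}r_0^2+\frac v{(1-\eta)T}.
$$

*Proof.* Write $s_k=\sigma\mu_k$ and $\alpha=2-3\eta$. Since $(1-\eta)(1-4\eta)\ge1-5\eta$, Theorem 2 gives

$$
(1+\alpha s_k)\,\mathbb E[\Phi_{k+1}]\le\mathbb E[\Phi_k]+(1-4\eta)v s_k^2 .
$$

We claim that

$$
\frac1{\ell_k}+(1-4\eta)s_k^2\le\frac{1+\alpha s_k}{\ell_{k+1}}.\tag{18}
$$

If $k<T_1$, then $\ell_k=\ell_{k+1}=\tau$ and $s_k\le1/\tau$, so (18) follows from $1-4\eta\le\alpha$. If $k\ge T_1$, write $\ell=\ell_k\ge1/\eta$. Then $s_k=1/\ell$, $\ell_{k+1}=\ell+1$, and

$$
\frac{1+\alpha/\ell}{\ell+1}-\frac1\ell=\frac{1-3\eta}{\ell(\ell+1)}\ge\frac{(1-3\eta)(1-\eta)}{\ell^2}\ge\frac{1-4\eta}{\ell^2}.
$$

This proves (18). By induction,

$$
\mathbb E[\Phi_T]\le\mathbb E[\Phi_0]\prod_{k<T}(1+\alpha s_k)^{-1}+\frac v{\ell_T}.
$$

For $\tau\le k<T_1$ we have $1+\alpha s_k\ge1+1.7/\tau\ge e^{1/\tau}$. For $k\ge T_1$ we have $1+\alpha s_k\ge\ell_{k+1}/\ell_k$. The product is therefore at most $e^{1-T_1/\tau}\tau/\ell_T$.

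Finally, $c_0=0$ gives $\mathbb E[\Phi_0]\le(1+\eta^2)r_0^2$, and $(1+\eta^2)e\le3$. This proves (16).

For the constant stepsize, (16) reads $3e^{-T/\tau}r_0^2+v/\tau$, and both terms are at most $\epsilon/2$. For the mixed stepsize, the numerator is at most $\tau\epsilon+v$ and the denominator is at least $\tau+v/\epsilon$. For a fixed budget, the denominator is at least $\max\{\tau,(1-\eta)T\}$. ∎

With $\mathcal L=L_f$ and $\Delta=0$, formula (17) is (3). If also $\Sigma=0$, convergence is linear whatever the nonsmooth components are.

The tolerance $\delta_k=\mu_k^{3/2}/N^{1/2}$ of [1] corresponds to $\Delta^2=3/(\eta\sigma)$. This is the counterpart of the term $1/\sigma$ in their constant $C$.

For $T\ge T_1$ we have $c_T\ge1/(10\sigma)$. By (7), the choice (17) therefore also gives $\mathbb E[D_f(x^T)]\le5\sigma\epsilon/\eta$, which bounds the objective gap when $h=0$.

The method needs upper bounds on $L$ and $\mathcal L$ and a lower bound on $\sigma$. The $\mathcal O(1/k)$ rate of SPG-M also needs a lower bound on $\sigma$. On $f(w)=\frac\sigma2w^2$ with $\mu_0<1/(4\sigma)$, its stepsize $2\mu_0/k$ leaves a squared error of order $k^{-4\mu_0\sigma}$.

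### 3.1 Total complexity

Take $b=1$, exact steps and $\eta=\frac1{10}$ in the standard setting. If each sample costs $\mathcal O(n)$ operations, (17) gives

$$
T^{total}=\mathcal O\Big(n\Big(N\sqrt{\frac L\sigma}+\frac{L_f}\sigma\Big)\log\frac{3r_0^2}\epsilon+\frac{n\Sigma^2}{\sigma^2\epsilon}\Big).
$$

The estimate in [1, Section 3.1] has the factor $nNL_f/\sigma$ in front of the logarithm. It also has a term $N^{1/4}n(C/\epsilon)^{3/4}R_d$ from the inner solver, where $R_d$ is a dual radius. That term is absent here.

The pass with $b=1$ is sequential. In a distributed implementation, one may prefer that each of $N$ workers compute one gradient and one proximal map per iteration, all simultaneously. For this we combine Theorem 4 with Moreau smoothing. Smoothing was used for parallel proximal oracles of Lipschitz functions in [17], and with a decreasing parameter for sampled constraints in [18].

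**Theorem 5.** *In the standard setting, let $\mathcal S>0$ bound both $\Sigma^2$ and $\mathbb E\|g^*(\xi)\|^2$, and let $\epsilon\le r_0^2/2$. There is a method whose iterations consist of $N$ simultaneous single-sample gradient and proximal evaluations, and which reaches $\mathbb E\|\hat w-w^*\|^2\le\epsilon$ within*

$$
\mathcal O\Big(\Big(\sqrt\kappa+\frac{L_f}{\sigma N}\Big)\log\frac{r_0^2}\epsilon+\sqrt{\frac{\mathcal S}{\sigma^2\epsilon}}+\frac{\mathcal S}{\sigma^2N\epsilon}\Big)
$$

*iterations.*

*Proof.* For $\rho>0$ let $H_\rho(w;\xi)=\min_u\{h(u;\xi)+\frac1{2\rho}\|u-w\|^2\}$. This function is convex. Its gradient $(w-\operatorname{prox}_{h,\rho}(w;\xi))/\rho$ is $1/\rho$-Lipschitz and is a subgradient of $h(\cdot;\xi)$ at the proximal point.

At $w^*+\rho g^*(\xi)$, the function $H_\rho(\cdot;\xi)$ has value $h(w^*;\xi)+\frac\rho2\|g^*(\xi)\|^2$ and gradient $g^*(\xi)$. Hence $H_\rho(w;\cdot)$ is integrable and $\|\nabla H_\rho(w;\xi)\|\le2\|g^*(\xi)\|+\|w-w^*\|/\rho$. We may therefore differentiate under the expectation.

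Let $w_\rho$ minimize $f+\mathbb E[H_\rho(\cdot;\xi)]$, and put

$$
g_\rho=\nabla H_\rho(w_\rho;\xi),\qquad A=\langle\nabla f(w_\rho)-\nabla f(w^*),w_\rho-w^*\rangle .
$$

We have $\mathbb E[g_\rho]=-\nabla f(w_\rho)$ and $g_\rho\in\partial h(w_\rho-\rho g_\rho;\xi)$. By monotonicity,

$$
0\le\mathbb E\langle g_\rho-g^*,\,w_\rho-\rho g_\rho-w^*\rangle=-A-\rho\,\mathbb E\big\|g_\rho-\tfrac12g^*\big\|^2+\tfrac\rho4\mathbb E\|g^*\|^2 .
$$

It follows that $\sigma\|w_\rho-w^*\|^2\le A\le\rho\mathcal S/4$ and, by Minkowski's inequality, that $\mathbb E\|g_\rho-g^*\|^2\le\mathcal S$. Cocoercivity gives $\mathbb E\|\nabla f(w_\rho;\xi)-\nabla f(w^*;\xi)\|^2\le L_fA$. Thus

$$
\mathbb E\|\nabla f(w_\rho;\xi)+g_\rho\|^2\le3(\Sigma^2+\mathcal S+L_fA)\le6\mathcal S+L_f\rho\mathcal S .
$$

The smoothed problem, with zero nonsmooth part, is therefore in the standard setting. Its smoothness constants are $L+1/\rho$ and $L_f+1/\rho$, and its variance bound is $6\mathcal S+L_f\rho\mathcal S$.

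For $j=1,\dots,\lceil\log_2(r_0^2/\epsilon)\rceil$ set $\epsilon_j=2^{-j}r_0^2$ and $\rho_j=\sigma\epsilon_j/\mathcal S$. Then $\|w_{\rho_j}-w^*\|^2\le\epsilon_j/4$. Stage $j$ runs ASPG-M on the $j$-th smoothed problem from the previous output, with $b=N$, $\eta=\frac1{10}$ and target accuracy $\epsilon_j/4$.

Suppose the stage starts at mean squared distance at most $2\epsilon_j$ from $w^*$, as is true for $j=1$. Its initial mean squared distance from $w_{\rho_j}$ is then at most $(\sqrt2+\frac12)^2\epsilon_j\le4\epsilon_j$. Its output is within mean squared distance $(\frac12+\frac12)^2\epsilon_j=2\epsilon_{j+1}$ of $w^*$, which closes the induction. By (17), the stage takes

$$
\mathcal O\Big(\sqrt{\kappa+\frac{\mathcal S}{\sigma^2\epsilon_j}}+\frac{L_f}{\sigma N}+\frac{\mathcal S}{\sigma^2N\epsilon_j}\Big)
$$

iterations. Summing over $j$ completes the proof. ∎

### 3.2 Lower bounds

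A *minibatch method* starts at $0$. In each iteration it chooses a point $y$ and draws $N$ samples. For each sample it receives $f(y;\xi)$, $\nabla f(y;\xi)$ and the entire function $h(\cdot;\xi)$.

A *parallel method* receives, in place of $h(\cdot;\xi)$, one proximal evaluation per sample. The points and stepsizes of these evaluations are chosen at the start of the iteration.

In both models, the queries and the output $\hat w$ are deterministic measurable functions of the information received. SPG-M and ASPG-M are minibatch methods, and the method of Theorem 5 is parallel.

The hard instances below are adaptations of known ones. Rarely informative samples are used in [11, 13], and chains split between two functions in [19].

**Theorem 6.** *Let $\kappa>1$, $T\ge1$ and $\epsilon<r_0^2/2$. Suppose that after $T$ iterations a minibatch method attains $\mathbb E\|\hat w-w^*\|^2\le\epsilon$ on every instance, in every dimension, that satisfies Assumption 1 with constants $\sigma,L,\mathcal L,\Sigma$ and has $\|w^*\|\le r_0$ and $\mathbb E\|g^*\|^2\le\Sigma^2$. Then*

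$$
T\ge\max\Big\{\frac{\sqrt\kappa-1}4\log\frac{r_0^2}\epsilon,\ \ \frac{\mathcal L}{\sigma N}\log\frac{r_0^2}\epsilon,\ \ \Big(1-\frac{\pi^2\epsilon}{r_0^2}\Big)\frac{\Sigma^2}{\sigma^2N\epsilon}\Big\}.
$$

*For a parallel method, in addition, $T\ge\Sigma/(\sigma\sqrt{32\epsilon})$.*

*Proof.* The first three instances have $h=0$. A bound whose constant $\mathcal L$ or $\Sigma$ is zero is trivial.

**Condition number.** Take a deterministic $f$. We use the classical bound of Nemirovski and Nesterov, whose finite-dimensional form follows from [20, Corollary 4]. For every deterministic method making $T$ first-order queries, there is a $\sigma$-strongly convex $f$ on $\mathbb R^{2T+1}$, with $L$-Lipschitz gradient and $\|w^*\|\le r_0$, such that

$$
\|\hat w-w^*\|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^Tr_0 .
$$

Thus $\epsilon\ge r_0^2e^{-4T/(\sqrt\kappa-1)}$.

**State-dependent noise.** Let $n=1$ and let $\xi$ be Bernoulli with mean $p=\sigma/(\sigma+\mathcal L)$. Set $f(w;\xi)=\frac{\xi\sigma}{2p}(w-w^*)^2$ with $w^*=\pm r_0$. Then $\operatorname{Var}[\nabla f(w;\xi)]=2\mathcal LD_f(w)$.

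With probability $(1-p)^{NT}\ge e^{-NT\sigma/\mathcal L}$, all sampled functions vanish. On this event the output is the same for both signs, so its squared error is at least $r_0^2$ for one of them. Thus $\epsilon\ge r_0^2e^{-NT\sigma/\mathcal L}$.

**Noise at the solution.** Let $n=1$, $f(w;\xi)=\frac\sigma2w^2-\xi w$ and $\xi\sim\mathcal N(\sigma w^*,\Sigma^2)$. The $NT$ samples carry Fisher information $NT\sigma^2/\Sigma^2$ about $w^*$. The prior density $r_0^{-1}\cos^2(\pi w^*/(2r_0))$ on $[-r_0,r_0]$ has Fisher information $\pi^2/r_0^2$.

By the van Trees inequality [21], the Bayes mean squared error is at least the reciprocal of the sum of these two numbers. Thus $\epsilon\ge(NT\sigma^2/\Sigma^2+\pi^2/r_0^2)^{-1}$.

**Parallel methods.** Let $m=2T$ and $c^2=\min\{r_0^2/m,\ \Sigma^2/(4\sigma^2m^3)\}$. For orthonormal vectors $e_1,\dots,e_m$ chosen below, put $d_1=e_1$ and $d_i=e_i-e_{i-1}$. Consider the constraints

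$$
\langle d_1,w\rangle=c,\qquad\langle d_i,w\rangle=0\quad(2\le i\le m).
$$

Let $\xi$ be the set of odd indices or the set of even indices, with equal probability. Let $h(\cdot;\xi)$ be the indicator of the constraints in $\xi$, and let $f(w;\xi)=\frac\sigma2\|w\|^2$. Since $\sum_i(m-i+1)d_i=\sum_ie_i$, Assumption 1$(ii)$ holds with

$$
w^*=c\sum_{i=1}^me_i,\qquad g^*(\xi)=-2\sigma c\sum_{i\in\xi}(m-i+1)d_i .
$$

Vectors $d_i$ of equal parity are orthogonal, so $\mathbb E\|g^*\|^2\le4\sigma^2c^2m^3\le\Sigma^2$. Also $\|w^*\|\le r_0$, so the instance is admissible. Its proximal map is

$$
p\mapsto p-\sum_{i\in\xi}\frac{\langle d_i,p\rangle-c\,\mathbf 1_{\{i=1\}}}{\|d_i\|^2}\,d_i .
$$

If $p$ is orthogonal to $e_k,\dots,e_m$, this expression depends only on $p$, $\xi$ and $e_1,\dots,e_k$.

There are finitely many sample sequences, and hence finitely many possible queries. Work in a sufficiently large dimension. For $k=1,\dots,T$, choose $e_k$ orthogonal to the earlier $e_i$ and to all proximal queries possible in iterations $1,\dots,k$. This is well defined because, by induction, those queries depend only on $e_1,\dots,e_{k-1}$.

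Then complete the orthonormal system by $e_{T+1},\dots,e_m$ orthogonal to all possible queries and outputs. Every output satisfies

$$
\|\hat w-w^*\|^2\ge Tc^2=\min\Big\{\frac{r_0^2}2,\ \frac{\Sigma^2}{32\sigma^2T^2}\Big\}.
$$

Since $\epsilon<r_0^2/2$, the last claim follows. ∎

For $\kappa\ge4$ and $\epsilon\le r_0^2/20$, the bound (17) with $\eta=\frac1{10}$ and $\Delta=0$ is therefore optimal up to an absolute constant, for every $N$. If $\Sigma>0$, the ratio of (17) to the lower bound tends to $1/(1-5\eta)$ as $\epsilon\to0$, and $\eta$ can be taken arbitrarily small.

All four instances have convex samples, with smoothness constant at most $\max\{L,\sigma+\mathcal L\}$. Taking $\mathcal L=L_f-\sigma$ shows that optimality also holds within the standard setting. Taking in addition $\Sigma^2=\mathcal S$ shows that Theorem 5 is optimal among parallel methods.

## 4 Applications

We specialize ASPG-M with $b=1$ to the two models considered in [1]. We report no numerical experiments.

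### 4.1 Support vector machines

Let $f(w)=\frac\sigma2\|w\|^2$ and $h(w;\xi)=(1-\langle a_\xi,w\rangle)_+$, where $a_\xi\ne0$ is a feature vector multiplied by its label. Here $\kappa=1$ and $\mathcal L=0$, and we may take $\Sigma^2=\mathbb E\|a_\xi\|^2$. SPG-M solves an $N$-dimensional quadratic program in each iteration. ASPG-M instead evaluates $N$ times the map

$$
\operatorname{prox}_{h,\gamma}(p;\xi)=p+\min\Big\{\gamma,\frac{(1-\langle a_\xi,p\rangle)_+}{\|a_\xi\|^2}\Big\}a_\xi .
$$

### 4.2 Parametric sparse representation

Let $f(w;\xi)=\frac12(\langle a_\xi,w\rangle-y_\xi)^2+\frac\sigma2\|w\|^2$ and $h(w;\xi)=|\langle d_\xi,w\rangle|$ with $d_\xi\ne0$. The proximal map is $p-sd_\xi$, where $s$ is the projection of $\langle d_\xi,p\rangle/\|d_\xi\|^2$ onto $[-\gamma,\gamma]$.

Here $L=\sigma+\|\mathbb E[a_\xi a_\xi^T]\|$ and $L_f=\sigma+\sup_\xi\|a_\xi\|^2$. Once $N\ge L_f/\sqrt{L\sigma}$, the coefficient of the logarithm in the iteration count is of order $\sqrt{L/\sigma}$, compared with $L_f/\sigma$ in (2).

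## 5 Conclusion

Sampling the nonsmooth term of a strongly convex composite problem is compatible with full acceleration and with the sharp statistical constant. Finite variance of the sampled subgradients at the solution suffices. In the worst case, one pass of single-sample proximal steps is as good as an exact minibatch proximal step. Simultaneous steps cost an additional $\Theta(\sqrt{\mathcal S/(\sigma^2\epsilon)})$ iterations.

We have not optimized the numerical constants in $\tau_0$. We leave open whether the same bounds can be attained without a known lower bound on $\sigma$.
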